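# Exact conditions for the consistency of isotonic estimators of conditional inequality curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional inequality curves can be estimated by computing quantile regression coefficients at the orders $j/m$ and applying isotonic regression to each coefficient. This correction never increases the maximal error on the grid, and it has been stated to preserve consistency for all $m,n\to\infty$. We show that it can destroy consistency, even at the median. For bounded covariates we give a necessary and sufficient condition for consistency on all grids, without smoothness or regular variation. When the slopes are integrable, this is Feller's condition $zP(Z>z)\to0$. For Pareto-type tails we find the exact range of admissible grid sizes and the limit distributions at and beyond its boundary. For a constant slope, the rate $\sqrt n$ is lost as soon as the extreme value index exceeds $1/2$. Finally, we give data-dependent weights that restore consistency on every grid without tail conditions, and restore the rate $\sqrt n$ under a mild smoothness condition.

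## 1. Introduction

One reason for measuring inequality with quantiles is that the mean income need not be finite. For a positive random variable with quantile function $Q$, the curves
$$
qZ(p;Q)=1-\frac{Q(p/2)}{Q((1+p)/2)},\qquad qD(p;Q)=1-\frac{Q(p/2)}{Q(1-p/2)},\qquad 0<p<1,
$$
and their integrals $qZI(Q)$ and $qDI(Q)$ are always defined (see [7], [10]).

Jokiel-Rokita, Piątek and Topolnicki [7] introduced conditional versions of these objects. They estimate them by quantile regression [9] on a grid of orders, followed by isotonic regression of each coefficient (the IOQR method). The target and the first step require no moments of the response. The second step, however, takes arithmetic means of regression quantiles, including the most extreme ones. We ask for which distributions, and on how fine a grid, the procedure is consistent.

Isotonic correction is usually regarded as harmless. It does not increase the $L^p$ distance to a monotone target; see [11] and Chernozhukov, Fernández-Val and Galichon [4]. Westling, van der Laan and Carone [13] proved that the corrected and initial estimators are asymptotically equivalent when the target is Lipschitz and has slope bounded away from zero, under an equicontinuity condition. They left flat targets open, noting that the correction might then be an improvement. These results give consistency when the initial estimator is accurate on the whole domain. Under heavy tails, regression quantiles are not accurate near the order 1.

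The tails of the regression quantile process have been studied separately. Chernozhukov [3] obtained limit laws for finitely many extreme or intermediate regression quantiles. He, Jurečková, Koenker and Portnoy [5] related the tail behaviour of regression estimators to their breakdown points. Beare and Kaji [1] gave exact conditions for weak convergence of integrated sample quantiles, a setting without covariates in which no correction is needed.

To our knowledge, the only result on the question above is Theorem 3.1 of [7], which asserts consistency with no condition on the tail or the grid. We show that its part (ii) fails in this generality, and we determine when it holds.

Section 2 describes the model and the estimators. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains conclusions, and all proofs are in the Appendix.

## 2. Estimation of conditional inequality curves

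Let $Y>0$ be the response, $X\in[0,\infty)^d$ the covariate vector and $W=(1,X^\top)^\top$. Let $Z=\psi(Y)$, where $\psi$ is known, continuous and strictly increasing. As in [7], the conditional quantile function of $Z$ is $W^\top\beta(p)$, where $\beta_0,\dots,\beta_d$ are continuous and nondecreasing on $(0,1)$. Thus $Q_x(p)=\psi^{-1}((1,x^\top)\beta(p))$.

Let $\hat\beta(p)$ be any measurable minimiser over $v$ of
$$
\sum_{k=1}^n\rho_p(Z_k-W_k^\top v),\qquad \rho_p(u)=u\,(p-\mathbf 1\{u<0\}).
$$
Let $m=m_n\to\infty$ and $p_j=j/m$ for $1\le j<m$. Given positive weights $\omega_j$, minimise for each $i$
$$
\sum_{j=1}^{m-1}\omega_j\,[y_j-\hat\beta_i(p_j)]^2\quad\text{subject to}\quad y_1\le\dots\le y_{m-1},
$$
and interpolate linearly. The choice $\omega_j=1$ gives the IOQR estimator $\tilde\beta$ studied in [7], and the plug-in estimator $\tilde Q_x$. We denote by $\check\beta$ the estimator with weights
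$$
\omega_j=\frac1{1+\|\hat\beta(p_j)-\hat\beta(1/2)\|}.\tag{1}
$$
Throughout, $\|\cdot\|$ is the $\ell^1$ norm. Convergence of functions is uniform on compact subsets of $(0,1)$, and *consistent* means convergent in probability in this sense.

## 3. Properties of the estimators

The upper tail is described by
$$
b(t)=\beta(1-t)-\beta(\tfrac12),\qquad R(t)=\sum_{i=0}^d b_i(t),\qquad S_i(t)=1+\int_t^{1/2}b_i(s)\,ds.
$$
Let $\mathcal W$ be the support of $W$, $\mu=EW$ and $J=EWW^\top$. We use the following assumptions.

- **(B1)** The observations are iid and $Z=W^\top\beta(U)$, with $U$ uniform on $(0,1)$ and independent of $X$. The function $W^\top\beta(\cdot)$ is strictly increasing a.s.
- **(B2)** $X\in[0,L]^d$ for some $L\ge1$, and $J$ is nonsingular.
- **(B3)** $\int_0^{1/2}\|\beta(p)\|\,dp<\infty$.
- **(B4)** $\liminf_{t\to0}W^\top b(t)/R(t)>0$ a.s.

Condition (B3) concerns only the lowest incomes and is automatic when $\psi(0)$ is finite. Condition (B4) holds if all covariates are a.s. positive, or if the slopes are bounded.

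**Theorem 3.1.** *Assume (B1)–(B3), fix $i\in\{0,\dots,d\}$, and consider the statements:*

*(i) $tR(t)/S_i(t)\to0$ as $t\to0$;*

*(ii) $\tilde\beta_i$ is consistent for every sequence $m\to\infty$;*

*(iii) $\tilde\beta_i$ is consistent for some sequence with $\liminf m/n>0$.*

*Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Suppose also that (B4) holds, and that $i\ge1$ or $0\notin\operatorname{supp}X$. Then the three statements are equivalent. Moreover, if (i) fails and $\liminf m/n>0$, then*
$$
\limsup_{n\to\infty}P\big(\tilde\beta_i(\tfrac12)<-A\big)>0\quad\text{for every }A>0.
$$

**Corollary 3.2.** *Assume (B1)–(B4), and let $\beta_1,\dots,\beta_d$ be integrable. Then $\tilde\beta$ is consistent for every sequence $m\to\infty$ if and only if $zP(Z>z)\to0$ as $z\to\infty$.*

For coarser grids we assume a Pareto-type tail, through a von Mises condition similar to the one in [3].

- **(B5)** $\beta$ is continuously differentiable, $p\|\beta'(p)\|$ is bounded on $(0,\frac12]$, and $t\beta'(1-t)/R(t)\to\xi\gamma$ as $t\to0$. Here $\xi>\frac12$, $\|\gamma\|=1$ and $\min_{w\in\mathcal W}w^\top\gamma>0$.

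Under (B5), $R$ is regularly varying at $0$ with index $-\xi$, and (B3) and (B4) hold. Let $B$ be a standard Brownian motion and $\Gamma=E[WW^\top/(W^\top\gamma)]$. Put
$$
\Delta_n=\frac{R(1/m)}{\sqrt{nm}},\qquad \sigma_i^2=(\Gamma^{-1}J\Gamma^{-1})_{ii},\qquad \Lambda=\xi\sup_{r\ge1}\sum_{j=r}^\infty\frac{B(j)}{j^{\xi+1}}.
$$

**Theorem 3.3.** *Assume (B1), (B2), (B5), $m\to\infty$ and $m=o(n)$. Let $S_i$ be regularly varying at $0$, as it is when $\beta_i$ is integrable. Then $0<\Lambda<\infty$ a.s., and the following hold.*

*(i) $\tilde\beta_i$ is consistent if and only if $\Delta_n/S_i(1/m)\to0$.*

*(ii) If $\beta_i$ is integrable and $\Delta_n\to\lambda\in(0,\infty)$, then $\tilde\beta_i\xrightarrow{d}\min(\beta_i,\Theta)$, where the random level $\Theta$ solves*
$$
\int_0^1(\beta_i(p)-\Theta)_+\,dp=\lambda\sigma_i\Lambda.
$$

*(iii) If $\Delta_n/S_i(1/m)\to\infty$, or if $\beta_i$ is constant, then*
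$$
\frac{\tilde\beta_i-\beta_i}{\Delta_n}\xrightarrow{d}-\sigma_i\Lambda .
$$

Note that $\sqrt n\,\Delta_n\to\infty$. By (iii), on every grid covered by the theorem a constant slope is underestimated with probability tending to one, by an amount of larger order than $n^{-1/2}$. This includes the finite-mean range $\frac12<\xi<1$.

The effect on the inequality curves is as follows.

**Corollary 3.4.** *Assume (B1), (B2), (B5), $m=o(n)$ and $\Delta_n\to\infty$. Let the slopes be integrable and $x\in[0,L]^d\setminus\{0\}$.*

*(i) If $\psi$ is the identity, then $\tilde Q_x\xrightarrow{P}-\infty$. Both $qZ(\cdot;\tilde Q_x)$ and $qD(\cdot;\tilde Q_x)$ converge in probability to $0$, the curve of perfect equality.*

*(ii) If $\psi=\log$, then the estimated curves and indices converge in probability to those of $Q_0=\exp\beta_0$, whatever the value of $x$.*

In case (ii) the estimated curve of conditional inequality measures, $x\mapsto qZI(\tilde Q_x)$, is asymptotically horizontal even if the true curve is strictly increasing.

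The weights (1) remove these effects.

**Theorem 3.5.** *Under (B1) and (B2), $\check\beta$ is consistent for every sequence $m\to\infty$. Suppose also that $\beta$ is continuously differentiable and*
$$
p(1-p)\|\beta'(p)\|\le C(1+\|\beta(p)\|),\qquad 0<p<1,\tag{2}
$$
*which holds under (B5). Then for every sequence $m\to\infty$ and every $\eta\in(0,\frac12)$,*
$$
\max_{\eta\le p_j\le1-\eta}\|\check\beta(p_j)-\beta(p_j)\|=O_P(n^{-1/2}).
$$

By continuous mapping, the plug-in curves based on $\check\beta$ are consistent. If they are clipped to $[0,1]$, the untrimmed indices are consistent as well.

**Remark 3.6.** Lemma 7.1 of [7] compares maximal errors over the *whole* grid. In the proof of Theorem 3.1(ii) there, it is applied only to grid points in $[\eta,1-\eta]$. This step is valid if the isotonic regression uses only those points, but not if it uses all the orders $j/m$.

## 4. An example

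The distribution $EFLD(\alpha,\xi,\kappa)$ of [7] has quantile function
$$
\beta_0(p)=e^{\alpha+\xi\kappa p}\Big(\frac p{1-p}\Big)^{\xi},
$$
and its mean is infinite exactly when $\xi\ge1$. Let $X$ be uniform on $[0,30]$, let $\psi$ be the identity, and let $\beta_1(p)=p$. All assumptions of [7] are satisfied.

Here $R(t)\sim e^{\alpha+\xi\kappa}t^{-\xi}$ and $S_1$ is bounded. By Corollary 3.2, $\tilde\beta$ is consistent on all grids if $\xi<1$. For $\xi\ge1$,
$$
\tilde\beta\text{ is consistent}\iff m^{2\xi-1}=o(n).
$$
This follows from Theorem 3.3(i) along subsequences with $m=o(n)$, and from Lemma 6.5 along subsequences with $m\ge cn$. For $\xi=2$, for instance, about $n^{1/3}$ quantile orders are already too many.

A heavy tail of the slope itself helps. Let $\beta_1$ instead be an EFLD quantile function with exponent $\zeta$. If $1<\zeta<\xi$, the condition for grids with $m=o(n)$ becomes $m^{2(\xi-\zeta)+1}=o(n)$. If $\zeta=\xi=1$, every grid is admissible by Theorem 3.1, although Feller's condition fails.

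The simulations in [7] use $\psi=\log$, and there $Z$ has exponential tails. Theorem 3.1 confirms that IOQR is consistent in that setting.

## 5. Conclusions and some prospects

Unweighted isotonic regression brings a tail condition back into a problem formulated to avoid one. We identified this condition and, for Pareto-type tails, the admissible grid sizes. The weights (1) remove the restriction and need no change to the isotonic regression algorithm.

Our results concern bounded covariates and ordinary regression quantiles. Unbounded covariates and the smoothed estimator IAQR of [7] are not treated here.

## 6. Appendix

Replacing $Z$ by $Z-W^\top\beta(\frac12)$ shifts every estimator by $\beta(\frac12)$, so we assume $\beta(\frac12)=0$. Put $V_k=1-U_k$, so that $Z_k=W_k^\top b(V_k)$. Write
$$
t_j=j/m,\qquad \hat b(t)=\hat\beta(1-t),\qquad \tilde b(t)=\tilde\beta(1-t),\qquad \delta_j=\hat b(t_j)-b(t_j).
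$$
For $s<t$ we have $\|b(s)-b(t)\|=R(s)-R(t)$. The vectors $\mathbf e_0,\dots,\mathbf e_d$ form the standard basis, and $\bar W=n^{-1}\sum_kW_k$. The constants $c,C>0$ do not depend on $n$ or $m$.

Assumptions (B1) and (B2) are in force throughout. They are preserved by the *reflection* $Z\mapsto-Z$, $U\mapsto1-U$, which exchanges the two tails.

The optimality condition for $\hat b(t)$ gives numbers $a_k\in[0,1]$ such that
$$
\sum_ka_kW_k=nt\bar W,\qquad a_k=1\text{ if }Z_k>W_k^\top\hat b(t),\qquad a_k=0\text{ if }Z_k<W_k^\top\hat b(t).\tag{3}
$$
In particular $\sum_k a_k=nt$. The nonincreasing least squares fit to a sequence $(y_j)$ is
$$
\tilde y_j=\min_{r\le j}\max_{s\ge j}\operatorname{Av}(r,s),\tag{4}
$$
where $\operatorname{Av}(r,s)$ is the weighted average of $y_r,\dots,y_s$ (see [11]). Hence
$$
\min_{r\le j}\operatorname{Av}(r,j)\le\tilde y_j\le\max_{s\ge j}\operatorname{Av}(j,s).\tag{5}
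$$

### 6.1. Bounds for regression quantiles

Choose $d+1$ linearly independent points of $\mathcal W$ and small neighbourhoods $A_0,\dots,A_d$ of them, so that $\pi_l=P(W\in A_l)>0$. There is $c_1>0$ such that, for every $v\neq0$, on some $A_l$ the function $w^\top v$ has constant sign and modulus at least $c_1\|v\|$. For $t\le\frac12$ define
$$
G(s)=\sum_kW_k(\mathbf 1\{V_k\le s\}-s),
$$
$$
D_n(t)=\sup_{s\le3t/2}\Big[\|G(s)\|+\sum_{l}\Big|\sum_k\big(\mathbf 1\{W_k\in A_l,V_k\le s\}-\pi_ls\big)\Big|\Big].
$$

**Lemma 6.1.** *There is $C_1\ge1$ such that, for $t\le\frac12$ and $C_1D_n(t)/n<h\le t/2$,*
$$
\|\hat b(t)-b(t)\|\le C_1[R(t-h)-R(t+h)].\tag{6}
$$
*Moreover, $ED_n(t)^2\le Cnt$. For $\theta>\frac12$ and $M\ge2$, with probability at least $1-C_\theta/K^2$,*
$$
D_n(t)\le K\sqrt{n/M}\,(Mt)^\theta\quad\text{for all }t\in[1/M,\tfrac12].\tag{7}
$$
*Finally, $\hat\beta$ is consistent.*

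*Proof.* Let $v=\hat b(t)-b(t)$. By (3),
$$
v^\top G(t)=\sum_kW_k^\top v\,(\mathbf 1\{V_k\le t\}-a_k).
$$
Every summand is nonnegative. Indeed, $W_k^\top v>0$ and $V_k>t$ force $a_k=0$, while $W_k^\top v<0$ and $V_k\le t$ force $a_k=1$.

Suppose that $c_1\|v\|>L[R(t-h)-R(t+h)]$, and take the set $A_l$ associated with $v$. If $w^\top v>0$ on $A_l$, then $a_k=0$ whenever $W_k\in A_l$ and $t-h<V_k\le t$. If $w^\top v<0$ on $A_l$, then $a_k=1$ whenever $W_k\in A_l$ and $t<V_k\le t+h$.

In either case at least $n\pi_lh-2D_n(t)$ summands are at least $c_1\|v\|$. Hence $c_1(n\pi_lh-2D_n(t))\le D_n(t)$, which is impossible if $C_1$ is large enough. This proves (6).

The process $(\mathbf 1\{V_k\le s\}-s)/(1-s)$ is a martingale with variance $s/(1-s)$. Apply Doob's inequality conditionally on the covariates, using also
$$
\mathbf 1\{W_k\in A_l,V_k\le s\}-\pi_ls=\mathbf 1_{A_l}(W_k)(\mathbf 1\{V_k\le s\}-s)+s(\mathbf 1_{A_l}(W_k)-\pi_l).
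$$
This gives the moment bound. Chebyshev's inequality on the blocks $[2^r/M,2^{r+1}/M]$ gives (7), because $\sum_r2^{r(1-2\theta)}<\infty$. Consistency follows from (6) with $h=n^{-1/4}$, continuity of $R$, and reflection. ∎

The next lemma is a breakdown-type inequality in the spirit of [5].

**Lemma 6.2.** *Let $5\kappa=\min_{\|v\|=1}E|W^\top v|>0$ and $0<\varepsilon\le\kappa$. There is $t_0>0$ such that the following holds with probability tending to one. First, $\|\bar W-\mu\|\le\varepsilon$. Second, for all $t\le t_0$, $s\le\frac12$ and $O\subset\{1,\dots,n\}$, the vector $v=\hat b(t)$ satisfies $\mu^\top v\ge3\kappa\|v\|$ and*
$$
nt\,\mu^\top v\le\sum_{k\in O}W_k^\top v+\big(\varepsilon nt+\varepsilon|O|+LN_O(s)\big)\|v\|+LntR(s),\tag{8}
$$
*where $N_O(s)=\#\{k\notin O:V_k\le s\}$.*

*Proof.* Cover $\mathcal W$ by finitely many nonempty relatively open sets of diameter at most $\varepsilon$. For small $t_0$, with probability tending to one, each contains more than $nt_0$ observations with $V_k\le\frac12$, and hence with $Z_k\ge0$.

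By (3), at most $nt$ observations satisfy $Z_k>W_k^\top v$. So each set contains a point with $W_k^\top v\ge0$. Therefore $w^\top v\ge-\varepsilon\|v\|$ on $\mathcal W$, and $\mu^\top v\ge E|W^\top v|-2\varepsilon\|v\|\ge3\kappa\|v\|$.

Now bound the terms in $nt\bar W^\top v=\sum_k a_kW_k^\top v$. A term with $k\in O$ is at most $W_k^\top v+\varepsilon\|v\|$. A term with $k\notin O$ and $V_k\le s$ is at most $L\|v\|$. In any other term with $a_k>0$ we have $W_k^\top v\le Z_k\le LR(s)$. Summing gives (8). ∎

Daniels' theorem (see [12]) states that $N_\emptyset(s)\le Kns$ for all $s$ with probability $1-1/K$, for $K\geq1$. Apply (8) with $O=\emptyset$, $\varepsilon=\kappa$ and $s=c_K\max(t,1/n)$, where $c_K=\kappa/(LK)$. If $t<1/n$, then $N_\emptyset(s)=0$ on this event. Thus, with probability at least $1-1/K-o(1)$,
$$
\|\hat b(t)\|\le(L/\kappa)\,R\big(c_K\max(t,1/n)\big),\qquad 0<t\le t_0.\tag{9}
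$$
The reflected bound gives $\|\hat\beta(p)\|\le C\|\beta(c_Kp)\|$ for small $p$. Together with the consistency of $\hat\beta$, it shows that under (B3)
$$
\frac1m\sum_{t_j\ge\eta}\|\delta_j\|\xrightarrow{P}0\qquad\text{for every }\eta>0.\tag{10}
$$

### 6.2. Reduction to tail sums

Fix $i$, write $S=S_i$, and put
$$
\hat T(u)=\frac1m\sum_{u\le t_j\le1/4}\hat b_i(t_j),\qquad T(u)=\frac1m\sum_{u\le t_j\le1/4}b_i(t_j).
$$
By monotonicity, $T(u)\le S(u-1/m)$ for $1/m<u\le\frac14$.

**Lemma 6.3.** *Assume (B3).*

*(a) Suppose that $S(2t)\ge cS(t)$ for $t\le\frac14$. Suppose that for each $q<1$ there are numbers $u_n,\varepsilon_n\to0$ such that, with probability at least $q-o(1)$,*
$$
\hat T(t_r)\ge T(u)-\varepsilon_nS(u),\qquad u=\max(t_r,u_n),\tag{11}
$$
*for all $t_r\le\frac14$. Then $\tilde\beta_i$ is consistent.*

*(b) There is $C_0$ such that, on events of probability tending to one, $\hat T(u)\le-A-C_0$ for some $u$ and $A>0$ implies $\tilde b_i(\frac12)\le-A$.*

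*Proof.* (a) Fix $\eta<\frac14$ and $\varepsilon>0$. All estimates are uniform over $t_j\in[\eta,1-\eta]$.

By (5) and monotonicity, $\tilde b_i(t_j)-b_i(t_j)$ is at most the largest average of $\|\delta_j\|,\dots,\|\delta_s\|$ over $s\ge j$. This is $o_P(1)$, by Lemma 6.1 when $t_s\le1-\eta/2$ and by (10) otherwise.

For the lower bound it suffices, by (5), to show that
$$
\frac1m\sum_{l=r}^j\big(\hat b_i(t_l)-b_i(t_j)+\varepsilon\big)\ge0\quad\text{for all }r\le j.
$$
For $t_r\ge\eta/2$ this follows from Lemma 6.1. For $t_r<\eta/2$, (10) and (11) bound the left side from below by $\Sigma-\varepsilon_nS(u)-o_P(1)$, where
$$
\Sigma=\frac1m\sum_{u\le t_l\le t_j}\big(b_i(t_l)-b_i(t_j)+\varepsilon\big).
$$
For large $n$ we have $\Sigma\ge\varepsilon\eta/3$. Since $u\ge1/m$, comparison with the integral also gives $\Sigma\ge S(2u)-C$. These two bounds imply $\Sigma\ge c'S(u)$. As $S\ge1$, the claim follows.

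(b) By (10) and (B3), there is $C_0$ such that $m^{-1}\sum_{t_l>1/4}|\hat b_i(t_l)|\le C_0$ with probability tending to one. Let $t_r$ be the first grid point with $t_r\ge u$, and let $j=\lfloor m/4\rfloor$. Then $\sum_{l=r}^s\hat b_i(t_l)\le-mA$ for every $s\ge j$. By (4), $\tilde b_i(\frac12)\le\tilde b_i(t_j)\le-A$. ∎

**Lemma 6.4.** *Let $K,\ell\ge1$, $M=n/\ell$ and $H=(4C_1K)^4$. Suppose that $D_n(t)\le K\ell(Mt)^{3/4}$ on $[1/M,\frac12]$. Then, for $u\ge H/M$,*
$$
\frac1m\sum_{u\le t_j\le1/4}\|\delta_j\|\le CK\sum_{\substack{s\in\{u,2u,4u,\dots\}\\ s\le1/4}}\Big(\frac1{ms}+(Ms)^{-1/4}\Big)sR(s/2).
$$

*Proof.* For $t\ge H/M$, (6) applies with $h(t)=2C_1Kt(Mt)^{-1/4}$. Consider the grid points $t_j\le\frac14$ in $[s,2s)$. The intervals $[t_j-h(t_j),t_j+h(t_j)]$ lie in $[s/2,\frac12]$ and cover each point at most $1+4mh(s)$ times. The decrements of $R$ over these intervals therefore sum to at most $(1+4mh(s))R(s/2)$. Now sum over the blocks. ∎

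### 6.3. Proofs of Theorem 3.1 and Corollary 3.2

Necessity rests on the following lemma. Its proof constructs an event, of probability bounded away from zero, on which the covariates of the most extreme observations have a mean slightly displaced in the direction $-\mathbf e_i$.

**Lemma 6.5.** *Assume (B3) and (B4), and let $i\ge1$ or $0\notin\operatorname{supp}X$. Suppose that along a sequence of sample sizes, for some $c_0>0$,*
$$
m\ge c_0n,\qquad R(1/n)\ge c_0nS(1/n),\qquad R(t)\le2(nt)^{-7/8}R(1/n)\ \text{ on }[1/n,\tfrac12].\tag{12}
$$
*Then $\liminf P(\tilde b_i(\frac12)\le-A)>0$ along this sequence, for every $A>0$.*

*Proof. Step 1: choice of constants.* There is a vector $v^*$ with $v_i^*<0$ and $w^\top v^*\ge0$ on $\mathcal W$. Take $L\mathbf e_0-\mathbf e_i$ if $i\ge1$, and $(-c,1,\dots,1)$ with small $c$ if $i=0$. Normalise it so that $\mu^\top v^*=1$.

By (B4), the sets $\mathcal W_q=\{w\in\mathcal W:w^\top b(t)\ge qR(t)\text{ for }0<t\le q\}$ have probability tending to one as $q\to0$. Put $J_q=E[WW^\top\mathbf 1_{\mathcal W_q}(W)]$ and
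$$
g(w)=\mathbf 1_{\mathcal W_q}(w)\,w^\top J_q^{-1}(\mu-\alpha\mathbf e_i).
$$
Since $J^{-1}\mu=\mathbf e_0$, we can fix small $q,\alpha>0$ such that $g\ge\frac12$ on $\mathcal W_q$ and $\nu:=-\alpha v_i^*/3\le\frac12$. Then $E[g(W)W]=\mu-\alpha\mathbf e_i$ and $0<Eg(W)\le1$. Fix $\varepsilon>0$ such that
$$
(3+L)\varepsilon\le\kappa\nu/2,\qquad (1+2\nu)(1+\varepsilon\|v^*\|)<1+3\nu-\varepsilon\|v^*\|.\tag{13}
$$
Let $N$ be a large fixed integer, $\ell=N/Eg(W)\geq N$ and $M=n/\ell$. The constants $c,C,K,H$ below do not depend on $N$.

*Step 2: the event.* Let $E_n$ be the event that:

- the set $O=\{k:V_k\le1/n\}$ has exactly $N$ elements;
- $W_k\in\mathcal W_q$ for $k\in O$, and $\|\sum_{k\in O}W_k-\ell(\mu-\alpha\mathbf e_i)\|\le\varepsilon\ell$;
- $N_O(s)\le Kns$ for all $s$, and the statistic $D$ computed from the other $n-N$ observations is at most $K(nt)^{3/4}$ on $[1/n,\frac12]$.

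For large $N$, the second condition has some probability $\pi>0$ for $N$ independent copies of $W$. This follows from the law of large numbers under the tilted distribution with density $g/Eg(W)$, which is absolutely continuous with respect to the law of $W$.

By Daniels' theorem and (7), we can choose $K$ so that the third condition has probability at least $0.9$ for a sample of size $n-N$. Summing over the possible sets $O$,
$$
P(E_n)\ge\binom nNn^{-N}\pi\,\big[(1-1/n)^n-0.1\big]\longrightarrow\frac{\pi(e^{-1}-0.1)}{N!}>0.
$$
We work on the intersection of $E_n$ with the events of Lemmas 6.2 and 6.3(b). There, for $t\in[1/M,\frac12]$,
$$
D_n(t)\le K(nt)^{3/4}+CN\le(K+C)\ell(Mt)^{3/4}.
$$
So Lemma 6.4 applies, with a constant $H$ that does not depend on $N$.

*Step 3: the direction of the estimate.* Let $t=\tau/M$ with $1+\nu\le\tau\le H$, and let $v=\hat b(t)$. Use (8) with $s=\varepsilon/(KM)$, for which $N_O(s)\le\varepsilon\ell$. Dividing by $\ell$ gives
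$$
\alpha v_i\le-(\tau-1)\mu^\top v+(3+L)\varepsilon\tau\|v\|+LHR(s).
$$
We have $\mu^\top v\ge3\kappa\|v\|$ and $\tau-1\ge\tau\nu/2$. Hence, by (12) and (13), once $\varepsilon\ell\ge K$,
$$
v_i\le-(\kappa\nu/\alpha)\|v\|+C\ell^{-7/8}R(1/n).\tag{14}
$$

*Step 4: the size of the estimate.* Suppose in addition that $\tau\le1+2\nu$. If $a_k=1$ for all $k\in O$, then (3) gives
$$
(1+2\nu)(1+\varepsilon\|v^*\|)\ell\ge nt\bar W^\top v^*\ge\sum_{k\in O}W_k^\top v^*\ge(1+3\nu-\varepsilon\|v^*\|)\ell,
$$
contrary to (13). So some $k\in O$ satisfies $W_k^\top v\ge Z_k\ge qR(1/n)$, and
$$
\|v\|\ge(q/L)R(1/n).\tag{15}
$$

*Step 5: summation.* Put $R^*=R(1/n)/M$. By (12), $R^*\ge c_0\ell$ and $m/M\ge c_0\ell$. For large $\ell$, at least $\nu m/(2M)$ grid points have $\tau\in[1+\nu,1+2\nu]$, and at most $Hm/M$ have $\tau<H$. By (14) and (15),
$$
\hat T\big((1+\nu)/M\big)-\hat T(H/M)\le(-c+C\ell^{-7/8})R^*.
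$$
For $H/M\le s\le\frac14$, (12) gives $sR(s/2)\le C\ell^{-7/8}(Ms)^{1/8}R^*$. Since $m\ge M$, Lemma 6.4 yields
$$
\hat T(H/M)\le T(H/M)+C\ell^{-7/8}R^*.
$$
Finally, $T(H/M)\le S(1/n)\le R^*/(c_0\ell)$. For large $\ell$ we obtain
$$
\hat T\big((1+\nu)/M\big)\le-cR^*/2\le-cc_0\ell/2.
$$
Choose $N$ so that the right side is below $-A-C_0$, and apply Lemma 6.3(b). ∎

**Proof of Theorem 3.1.** Assume (i). For fixed $c\in(0,1)$,
$$
0\le S(ct)-S(t)\le tR(ct)=o(S(ct)).
$$
Thus $S$ is slowly varying and $tR(ct)/S(t)\to0$.

Fix a large $K$. We work on the event where (9) holds and (7) holds with $M=n$ and $\theta=\frac34$. Let $H$ be as in Lemma 6.4, and put $u_n=\max(1/m,H/n)$. Grid points below $u_n$ exist only if $u_n=H/n$. By (9), their total contribution to $\hat T$ has modulus at most $Cu_nR(c_Ku_n/H)=o(S(u_n))$.

For $u\ge u_n$, Lemma 6.4 with $\ell=1$ gives
$$
\frac{|\hat T(u)-T(u)|}{S(u)}\le CK\sum_{\substack{s\in\{u,2u,\dots\}\\ s\le1/4}}\Big(\frac{u_n}s\Big)^{1/4}\frac{sR(s/2)}{S(s)}.
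$$
Splitting the sum at $s=\sqrt{u_n}$ shows that it tends to zero uniformly in $u\geq u_n$. So (11) holds, and Lemma 6.3(a) gives (ii). The implication (ii)$\Rightarrow$(iii) is trivial.

Now suppose that (i) fails, so that $uR(u)\ge cS(u)$ for a sequence $u\to0$. We pass to Pólya peaks (see [2]). Replace each $u$ by a maximiser of $\Phi(t)=t^{7/8}R(t)/S(t)$ on $[u,\frac12]$. The maxima tend to infinity, so the new points still tend to zero. They still satisfy $uR(u)/S(u)=u^{1/8}\Phi(u)\ge c$. Since $S$ is nonincreasing, they also satisfy
$$
R(t)\le(t/u)^{-7/8}R(u),\qquad u\le t\le\tfrac12.
$$
Take $n=\lceil1/u\rceil$, so that $1\le nu\le2$. The third condition in (12) follows. The second follows from
$$
S(1/n)\le S(u)+R(1/n)/n\le(2/c+1)R(1/n)/n.
$$
Lemma 6.5 completes the proof. ∎

**Proof of Corollary 3.2.** For $i\ge1$ the function $S_i$ is bounded, and $S_0\ge1$. By Theorem 3.1, consistency on all grids is equivalent to $tR(t)\to0$, that is, to $zP(R(V)>z)\to0$. For small $q$ and $V\le q$,
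$$
qR(V)\mathbf 1_{\mathcal W_q}(W)\le Z\le LR(V),
$$
and $Z$ is bounded above on $\{V>q\}$. Since $W$ and $V$ are independent, the condition is equivalent to $zP(Z>z)\to0$. ∎

### 6.4. Proofs of Theorem 3.3 and Corollary 3.4

The finite-dimensional part of the next lemma corresponds to Theorem 5.1 of [3]. We include its short proof under our assumptions. Finite sequences are extended by zeros.

**Lemma 6.6.** *Assume (B5), $m\to\infty$ and $m=o(n)$. Then, in the space $\ell^1$,*
$$
\Big(\frac{\delta_{j,i}}{m\Delta_n}\Big)_{j\ge1}\xrightarrow{d}\big(\sigma_i\xi j^{-\xi-1}B(j)\big)_{j\ge1}.
$$
*Moreover, for $0<\chi<\xi-\frac12$,*
$$
\max_{j\le m/2}j^{1+\chi}\|\delta_j\|=O_P(m\Delta_n).\tag{16}
$$

*Proof.* Put $\ell=n/m\to\infty$ and $\Delta^*=m\Delta_n=R(1/m)/\sqrt\ell$. Fix $j$, and let $t=t_j$ and $e_k=Z_k-W_k^\top b(t)$. By Knight's identity [8], $\delta_j/\Delta^*$ minimises the convex function
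$$
z\mapsto-\frac{z^\top G(t)}{\sqrt\ell}+\frac1{\sqrt\ell}\sum_k\int_0^{W_k^\top z}\big(\mathbf 1\{e_k\le\Delta^*s\}-\mathbf 1\{e_k\le0\}\big)\,ds.
$$
By (B5), uniformly in $w\in\mathcal W$ as $u/t\to1$,
$$
-w^\top b'(u)\sim\xi\,w^\top\gamma\;mR(1/m)\,j^{-\xi-1}.
$$
Since $\Delta^*=o(R(t))$, the integrand has conditional expectation
$$
(1+o(1))\frac{s\,j^{\xi+1}}{\xi\,W_k^\top\gamma\;m\sqrt\ell}
$$
given $W_k$, uniformly for bounded $s$. Hence the mean of the second term tends to $j^{\xi+1}z^\top\Gamma z/(2\xi)$. Its summands are independent, nonnegative and $O(\ell^{-1/2})$, so its variance tends to zero.

We now use the convexity lemma [6]. If convex random functions equal $\frac12z^\top Pz-z^\top Y_n+o_P(1)$ pointwise, with $P$ positive definite and $Y_n$ tight, then their minimisers equal $P^{-1}Y_n+o_P(1)$. Thus
$$
\delta_j/\Delta^*=\xi j^{-\xi-1}\Gamma^{-1}G(t_j)/\sqrt\ell+o_P(1).
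$$
By Lindeberg's theorem, the vectors $G(t_j)/\sqrt\ell$ are jointly asymptotically normal with covariances $\min(j,j')J$. This gives the finite-dimensional limits.

Choose $\theta\in(\frac12,1)$ with $\theta+\chi<\xi$, and assume (7) with $M=m$. For large $n$, (6) applies at every $t_j\le\frac12$ with $h_j=2C_1Kj^\theta/(m\sqrt\ell)$. The function $|R'|$ is continuous and regularly varying with index $-1-\xi$. Potter's bounds [2] therefore give
$$
|R'(s)|\le CmR(1/m)(ms)^{-1-\theta-\chi},\qquad \frac1{2m}\le s\le\frac34.
$$
Hence $\|\delta_j\|\le CK\Delta^*j^{-1-\chi}$, which proves (16).

The reflected argument, with $\|\beta'(p)\|\le C/p$ on $(0,\frac34]$, gives
$$
\sum_{j>m/2}\|\delta_j\|=O_P(m^\theta/\sqrt\ell)=o_P(\Delta^*).
$$
Together with (16), this proves tightness in $\ell^1$. ∎

**Lemma 6.7.** *Let $g$ be continuous, nonincreasing and integrable on $(0,1)$. Let $z^{(m)}\to z$ in $\ell^1$, and suppose that $a=-\inf_r\sum_{j\ge r}z_j>0$. Then the interpolated nonincreasing least squares fit to $y_j=g(t_j)+mz_j^{(m)}$, $1\le j<m$, converges to $\min(g,\Theta)$, where $\int_0^1(g-\Theta)_+=a$.*

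*Proof.* For $c\in\mathbb R$, let $r_m$ minimise $F(r)=m^{-1}\sum_{j=r}^{m-1}(y_j-c)$ over $1\le r\le m$. By (4), $\tilde y_j\ge c$ for $j<r_m$ and $\tilde y_j\le c$ for $j\ge r_m$.

Put $I(u)=\int_u^1(g-c)$. Uniformly in $r$,
$$
F(r)=I(r/m)+\sum_{j\ge r}z_j+o(1).
$$
Hence $\min F\to\min\{I(0)-a,\ \min I\}$, where $\min I=I(0)-\int_0^1(g-c)_+$.

If $c>\Theta$, the first value is strictly smaller, so $r_m/m\to0$. Thus $\limsup\tilde y(t)\le\Theta$ for every $t\in(0,1)$.

If $c<\Theta$, the second value is strictly smaller, so every limit point of $r_m/m$ minimises $I$. A minimiser lies strictly to the right of $t$ if $g(t)>c$, and strictly to the left if $g(t)<c$. Accordingly $\tilde y(t)\ge c$, respectively $\tilde y(t)\le c$, for large $m$.

These bounds give pointwise convergence. It is locally uniform because the functions are monotone and the limit is continuous. ∎

**Proof of Theorem 3.3.** Since $\sum_j j^{-\xi-1}E|B(j)|<\infty$, the variable $\Lambda$ is finite. The event that $\sum_{j\ge r}j^{-\xi-1}B(j)>0$ for infinitely many $r$ has probability at least $\frac12$. It is invariant under finite permutations of the increments $B(j)-B(j-1)$. By the Hewitt–Savage law, $\Lambda>0$ a.s.

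(i) Choose $\chi$ with $(\xi-1)_+<\chi<\xi-\frac12$. Since $S(t)\le1+\int_t^{1/2}R$, the index of $S$ is at least $-(\xi-1)_+$. Potter's bounds give $S(1/m)\le Cr^\chi S(t_r)$ for $t_r\le\frac14$. By (16),
$$
\max_{t_r\le1/4}\frac{|\hat T(t_r)-T(t_r)|}{S(t_r)}=O_P\Big(\frac{\Delta_n}{S(1/m)}\Big).
$$
Sufficiency follows from Lemma 6.3(a) with $u_n=1/m$.

Conversely, suppose that $\Delta_n\ge cS(1/m)\ge c$ along a subsequence. By Lemma 6.6,
$$
\hat T(2/m)\le S(1/m)+\Delta_nY_n\le\Delta_n(1/c+Y_n),
$$
where $Y_n$ has a nondegenerate normal limit. Hence $P(\hat T(2/m)\le-1-C_0)$ stays bounded away from zero. Lemma 6.3(b) gives inconsistency.

(ii) Take $g=b_i$ and $z_j^{(m)}=\delta_{j,i}/m$. Apply Lemma 6.6, the Skorokhod representation theorem and Lemma 6.7. By the symmetry of $B$, the quantity $a$ has the law of $\lambda\sigma_i\Lambda$.

(iii) In both cases $m^{-1}\sum_j|b_i(t_j)|=o(\Delta_n)$. Indeed, the sum is at most $3S(1/(2m))+C$, and it vanishes if $\beta_i$ is constant. So $z_j^{(m)}=\hat b_i(t_j)/(m\Delta_n)$ has the limit given in Lemma 6.6. Apply Lemma 6.7 with $g=0$, for which $\Theta=-a$, and note that $b_i/\Delta_n\to0$. ∎

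**Proof of Corollary 3.4.** We have $\Delta_n=m^{-1}R(1/m)\sqrt{m/n}\to\infty$, so $R$ is not integrable. Hence $S_0(t)\sim\int_t^{1/2}R$. This function is regularly varying by Karamata's theorem, and it is at least $tR(2t)$ for small $t$. Thus $\Delta_n/S_0(1/m)=O(\sqrt{m/n})$, and $\tilde\beta_0$ is consistent by Theorem 3.3(i).

For $i\ge1$, Theorem 3.3(iii) shows that $\tilde\beta_i/\Delta_n$ has an a.s. negative limit. If $\tilde b_i(t_j)>\tilde b_i(t_{j+1})$, then $\hat b_i(t_{j+1})\le\tilde b_i(t_{j+1})$, since otherwise raising the latter value would improve the fit. On a compact interval, $\hat b_i$ is bounded in probability while $\tilde b_i\xrightarrow{P}-\infty$. So $\tilde\beta_i$ is constant there with probability tending to one.

On each compact interval, therefore,
$$
(1,x^\top)\tilde\beta(p)=\beta_0(p)+Y_n+o_P(1),
$$
where $Y_n\xrightarrow{P}-\infty$ does not depend on $p$. If $\psi$ is the identity, the quantile ratios tend to $1$. If $\psi=\log$, then $Y_n$ cancels from the ratios. In this case the curves take values in $[0,1]$, so their integrals converge as well. ∎

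### 6.5. Proof of Theorem 3.5

Put
$$
\varepsilon_n=\max_{\eta/2\le t_l\le1-\eta/2}\|\delta_l\|,\qquad \bar\varepsilon_n=\frac1m\sum_l\min\{1,\omega_l\|\delta_l\|\},
$$
where the weights are now indexed by $t_l$. We work on the event $\{\|\hat b(\frac12)\|\le\frac12,\ \varepsilon_n\le1\}$, whose probability tends to one. On it, $\omega_l\|\hat b(t_l)\|\le1$ for all $l$, and $\omega_l\ge c$ for $t_l\in[\eta/2,1-\eta/2]$.

Let $t_j\in[\eta,1-\eta]$ and $l\le j$. Since $b_i(t_l)\ge b_i(t_j)$,
$$
\omega_l\big(\hat b_i(t_l)-b_i(t_j)\big)\ge-C\min\{1,\omega_l\|\delta_l\|\}.
$$
If $t_r\ge\eta/2$, then $\operatorname{Av}(r,j)\ge b_i(t_j)-\varepsilon_n$. If $t_r<\eta/2$, the total weight from $r$ to $j$ is at least $cm$, so $\operatorname{Av}(r,j)\ge b_i(t_j)-C\bar\varepsilon_n$. By (5) and reflection,
$$
\max_{\eta\le p_j\le1-\eta}\|\check\beta(p_j)-\beta(p_j)\|\le C(\varepsilon_n+\bar\varepsilon_n).\tag{17}
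$$
The terms of $\bar\varepsilon_n$ are bounded by $1$, so Lemma 6.1 gives $\varepsilon_n+\bar\varepsilon_n\xrightarrow{P}0$. With the continuity of $\beta$, this proves consistency.

Now assume (2). Apply $ED_n(t)^2\le Cnt$ on the blocks $[2^{-r-1},2^{-r}]$. With probability at least $1-C/K^2$, we get $D_n(t)\le K\sqrt n\,t^{1/4}$ for all $t\le\frac12$. For large $n$ and $t\ge n^{-1/2}$, (6) then applies with $h=2C_1Kn^{-1/2}t^{1/4}$.

By (2) and Gronwall's inequality, $\|b'(s)\|\le C(1+\|b(t)\|)/t$ on $[t/2,3t/2]$. Hence
$$
\|\delta_l\|\le CKn^{-1/2}t_l^{-3/4}\,(1+\|b(t_l)\|),\qquad n^{-1/2}\le t_l\le\tfrac12.
$$
Here $n^{-1/2}t_l^{-3/4}\le n^{-1/8}$, so $\omega_l\le4/(1+\|b(t_l)\|)$ for large $n$. Thus $\omega_l\|\delta_l\|\le CKn^{-1/2}t_l^{-3/4}$.

Since $t^{-3/4}$ is integrable, these grid points contribute at most $CKn^{-1/2}$ to $\bar\varepsilon_n$. The points $t_l<n^{-1/2}$ contribute at most $n^{-1/2}$, and the points $t_l>\frac12$ are handled by reflection. Therefore $\varepsilon_n+\bar\varepsilon_n=O_P(n^{-1/2})$, and (17) completes the proof. ∎
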